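\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{An index theorem for two interacting diffusive arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gittins' theorem requires independent arms with separate rewards. We solve discounted two-armed problems in which one or the other requirement fails. The difference of the two Gittins indices is replaced by the value of a zero-sum game in which each arm chooses a stopping time. Under a $2\times2$ saddle point condition, this value exists, its sign gives an optimal allocation, and the allocation is a priority rule. The condition holds for all pairs of scalar diffusive arms whose drifts depend on both states and whose generators commute, provided each arm pays a bounded, continuous, nondecreasing function of its own state. The sign and strength of the dependence are unrestricted. Under negative dependence the rule is in closed form. Under positive dependence it may abandon an arm after good news. The theorem does not extend to three arms. We also solve the choice between a Brownian arm and a super-diffusive arm of at least equal volatility when the reward is a utility of total wealth whose absolute risk aversion is strictly decreasing and suitably bounded. The risky arm is then engaged above a wealth threshold, possibly infinite, given by an explicit equation.
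\end{abstract}

\noindent{\bf MSC2020 classification code:} 60G40, 93E20, 60J60.

\section{Problem, motivation and results}

\subsection{Introduction}

Two risky assets are often exposed to the same risk, so that watching one tells the investor something about the other. Even independent assets interact when their gains flow into one account, because a gain on the first changes the investor's appetite for the second. In both situations an asset cannot be evaluated in isolation. Is there still an exact rule for choosing between them?

For independent arms with separate rewards, the rule is that of Gittins and Jones \cite{GJ}. Karatzas \cite{K} established it for diffusions with increasing rewards and computed the index. The general continuous-time theory is developed in \cite{M,EK}, and a recent extension to random intervention times in \cite{NPYZ}. Hongler and Rivier \cite{HR} determined how the index of one arm responds to a change of probability measure. They used their formula to compare a Brownian arm with the dynamic mean-preserving spread (DMPS) of \cite{AHR}, motivated by the idea that a wealthier gambler should accept more risk. In their model the change of measure involves one arm, and the reward involves only the engaged arm. We allow the change of measure, or the reward, to involve both.

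Exact results for interacting arms are scarce. Feldman \cite{F}, Kelley \cite{Ke} and Keener \cite{Kee} treat two experiments governed by one binary parameter. Related continuous-time models appear in \cite{PS,KR,EW}. In these works an arm has a constant mean reward once the parameter is known, and the posterior is the only state. Here a full Karatzas problem remains after every hidden parameter has been revealed. Nash \cite{N} obtains an index when the reward of an arm is multiplied by a function of the other arm. The interaction kernel defined in Section \ref{SEC2} then has rank at most two. In our two applications it has in general rank four and infinite rank. Mandelbaum, Shepp and Vanderbei \cite{MSV} solve a switching problem for two independent Brownian motions with a payoff on the boundary of a square. Chen, Epstein and Zhang \cite{CEZ} study nonlinear utilities in a large-horizon limit. For wider classes of dependent arms, the literature mainly provides regret bounds \cite{SRL,SLSS}. We know of no earlier index theorem for dependent diffusions with general monotone rewards.

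Our proof uses several classical ideas. The interchange of two pulls goes back to \cite{F,B}. The successive deletion of states of highest priority comes from Varaiya, Walrand and Buyukkoc \cite{VWB} and Tsitsiklis \cite{T}. The passage from $2\times 2$ submatrices to saddle points is Shapley's \cite{S}. For independent arms, the state to delete is the one with the largest average reward. With interaction, that average depends on the state of the other arm, and the difficulty is to show that some state can always be deleted.

\subsection{Model}

The state is a point $(x,y)\in\R^2$. Engaging arm 1 moves $x$ and freezes $y$, and engaging arm 2 does the reverse. The two generators are
\begin{equation}\label{GEN}
\mathcal A_1=\frac{\sigma_1^2}{2}\partial_{xx}+b_1(x,y)\partial_x,\qquad
\mathcal A_2=\frac{\sigma_2^2}{2}\partial_{yy}+b_2(x,y)\partial_y .
\end{equation}
Throughout, $\sigma_1,\sigma_2>0$ are constants, the drifts are smooth with $|b_1|\le C(1+|x|)$ and $|b_2|\le C(1+|y|)$, and
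\begin{equation}\label{COMM}
\mathcal A_1\mathcal A_2=\mathcal A_2\mathcal A_1 .
\end{equation}
Eq.\eqref{COMM} takes the place of independence. It lets each arm carry information about the other, while the order in which they are sampled has no effect on the outcome. Arm $i$ pays at rate $r_i(x,y)$ when engaged, and rewards are discounted at rate $\alpha>0$.

A typical example, with $\varepsilon=\pm1$ and $A_i=\sqrt{2\Gamma_i}/\sigma_i$, is
\begin{equation}\label{COMMON}
b_1=\sigma_1^2A_1\tanh(A_1x+\varepsilon A_2y),\qquad
b_2=\varepsilon\sigma_2^2A_2\tanh(A_1x+\varepsilon A_2y).
\end{equation}
Started from the origin, each arm alone is a DMPS with spread $\Gamma_i\ge 0$. The two arms escape in the same direction if $\varepsilon=1$ and in opposite directions if $\varepsilon=-1$. The pair studied in \cite{HR} is the case $\Gamma_1=0$.

\subsection{Results}

Theorem \ref{MAIN} is an index theorem for general rewards $r_1,r_2$, under a regularity and integrability hypothesis (H) and a saddle point condition (S). We draw four conclusions from it and from its proof.

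\begin{itemize}
\item[a)] {\bf Two arms need not be independent.} Let $r_1=h_1(x)$ and $r_2=h_2(y)$ be bounded, continuous and nondecreasing. Write $X_s$ and $Y_t$ for the arms on their own clocks, started at $(x,y)$, and set
\begin{equation}\label{GAME0}
\Delta(x,y)=\sup_{\tau}\,\inf_{\tau'}\;
\frac{\E\int_0^{\tau}\!\int_0^{\tau'}\ee^{-\alpha(s+t)}\,[h_1(X_s)-h_2(Y_t)]\,\dd t\,\dd s}
{\E\int_0^{\tau}\!\int_0^{\tau'}\ee^{-\alpha(s+t)}\,\dd t\,\dd s},
\end{equation}
where $\tau$ and $\tau'$ are positive stopping times of $X$ and $Y$ respectively. The supremum and the infimum can be exchanged. An optimal policy engages arm 1 where $\Delta>0$ and arm 2 where $\Delta<0$. Moreover $\{\Delta>0\}=\{I_1(x)>I_2(y)\}$ for two functions of one variable (Theorem \ref{DEP}). For independent arms, $\Delta$ is the difference of the Gittins indices, expressed as reward rates.

\item[b)] {\bf The role of the sign and of the number of arms.} In the setting of a), negative dependence makes $\Delta$ a ratio of two explicit integrals. Under any positive dependence, there are rewards for which raising $x$ changes the optimal arm from 1 to 2 and back to 1 (Corollary \ref{WINNER}). If the $h_i$ are strictly increasing and we add a safe arm whose reward lies inside both their ranges, any dependence rules out an optimal priority rule (Proposition \ref{THREE}).

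\item[c)] {\bf Shared risk versus volatility.} For Eq.\eqref{COMMON} with $A_1+\varepsilon A_2\ne0$ and a common reward, the better arm at equal states depends on the state or on the reward exactly when
$$|\ln(\sigma_2/\sigma_1)|<|\eta_2-\varepsilon\eta_1|,\qquad \sinh\eta_i=\sqrt{\Gamma_i/\alpha}$$
(Corollary \ref{PHASE}).

\item[d)] {\bf The wealth effect.} Take the pair of \cite{HR} with $\sigma_2\ge\sigma_1$, and let the reward be a utility $v(x+y)$ whose absolute risk aversion is strictly decreasing and obeys the bound Eq.\eqref{RBOUND}. It is optimal to engage the DMPS above a wealth threshold $z(y)\in[-\infty,\infty]$ and the Brownian arm below it (Theorem \ref{WEALTH}).
\end{itemize}

Section \ref{SEC2} formulates the problem and introduces the game. Section \ref{SEC3} proves the general theorem. Section \ref{SEC4} treats dependent arms, and Section \ref{SEC5} returns to risk, volatility and wealth.

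\section{Allocation between interacting Markov diffusions}\label{SEC2}

\subsection{The joint change of measure}

\begin{lem}\label{DOOB}
Eq.\eqref{COMM} holds if and only if there are one-variable generators $L_i=\frac12\sigma_i^2\partial_i^2+d_i\partial_i$ with smooth drifts of linear growth, constants $\Gamma_i\ge0$ and a smooth $F(x,y)>0$ such that
\begin{equation}\label{FEQ}
L_iF=\Gamma_iF,\qquad b_i=d_i+\sigma_i^2\partial_i\ln F,\qquad i=1,2.
\end{equation}
Every such $F$ has the form
\begin{equation}\label{RANK2}
F(x,y)=f_1^+(x)f_2^+(y)+f_1^-(x)f_2^-(y),\qquad f_i^\pm>0,\quad L_if_i^\pm=\Gamma_if_i^\pm .
\end{equation}
If $F$ is not a product, we can take $f_1^+/f_1^-$ strictly increasing and $f_2^+/f_2^-$ strictly monotone.
\end{lem}

\begin{proof}
Under Eq.\eqref{FEQ}, the operators $\mathcal A_i=F^{-1}(L_i-\Gamma_i)F$ commute. Conversely,
$$\mathcal A_1\mathcal A_2-\mathcal A_2\mathcal A_1=(\sigma_1^2\partial_xb_2-\sigma_2^2\partial_yb_1)\partial_{xy}+(\mathcal A_1b_2)\partial_y-(\mathcal A_2b_1)\partial_x .$$
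The vanishing of the first coefficient gives $b_i=\sigma_i^2\partial_i\ln G$ for some $G>0$. The other two then give $\partial_y(G_{xx}/G)=\partial_x(G_{yy}/G)=0$. So Eq.\eqref{FEQ} holds with $\Gamma_i=0$, $d_1=b_1(\cdot,0)$, $d_2=b_2(0,\cdot)$ and $F=G(x,y)/[G(x,0)G(0,y)]$.

Eq.\eqref{RANK2} is trivial for a product. Otherwise the sections $F(\cdot,y)$ span the plane of solutions of $L_1f=\Gamma_1f$. The nonnegative solutions form a closed pointed cone in this plane, with two generators $f_1^\pm$. The coordinates $f_2^\pm(y)$ of $F(\cdot,y)$ are nonnegative and linearly independent. They are linear combinations of two sections $F(x,\cdot)$, so they solve $L_2f=\Gamma_2f$. A nonnegative solution that vanishes at a point has zero derivative there and vanishes identically. Hence all four functions are positive. The ratios are strictly monotone because the Wronskians do not vanish.
\end{proof}

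We call the arms \emph{independent} if $F$ is a product. Otherwise they are \emph{positively} or \emph{negatively dependent} according as $f_2^+/f_2^-$ increases or decreases. The three cases are distinguished by the sign of $\partial_{xy}\ln F=\partial_yb_1/\sigma_1^2$, which is constant on $\R^2$.

Fix a representation Eq.\eqref{FEQ} and put $\alpha_i=\alpha+\Gamma_i$. Under a reference measure $\Q$, let $X$ and $Y$ be independent diffusions with generators $L_1$ and $L_2$, started at $(x,y)$. Let $\mathcal F_{s,t}$ be the completed, right-continuous filtration generated by $X$ up to $s$ and $Y$ up to $t$. None of the diffusions involved explodes, so
$$Z_{s,t}=\ee^{-\Gamma_1s-\Gamma_2t}F(X_s,Y_t)/F(x,y)$$
is a martingale in each parameter. By Girsanov's theorem it is the density of the dynamics Eq.\eqref{GEN}. For $\mathcal F_{s,t}$-measurable $\Phi$ we write $\E\,\Phi=\E^\Q[Z_{s,t}\Phi]$.

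\begin{Definition}
A \emph{policy} is a pair $T=(T_1,T_2)$ of nonnegative nondecreasing processes with $T_1(u)+T_2(u)=u$, such that
$$e_T(s,t)=\one\{T_1(s+t)>s\}$$
is $\mathcal F_{s,t}$-measurable for all $s,t\ge0$. Its reward is
$$\mathcal J(T)=\E^\Q\int_0^\infty\ee^{-\alpha u}Z_{T(u)}\sum_{i=1}^2r_i\big(X_{T_1(u)},Y_{T_2(u)}\big)\,\dd T_i(u).$$
A \emph{schedule} is a measurable, adapted, $\{0,1\}$-valued field $e(s,t)$ that is nonincreasing in $s$ and nondecreasing in $t$.
\end{Definition}

These policies are the optional increasing paths used in \cite{M,EK}, and $T_i(u)$ is the time given to arm $i$ by time $u$. The schedule $e_T$ records whether arm 1 passes age $s$ before arm 2 reaches age $t$.

\subsection{The interaction kernel}

We make the following hypothesis on the rewards.

\medskip\noindent{\bf (H)} There are continuous functions $k_1,k_2$ such that, for all $(x,y)$,
\begin{align*}
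(Fr_1)(x,y)&=\E^\Q\!\int_0^\infty\!\ee^{-\alpha_2t}k_1(x,Y_t)\,\dd t,\\
(Fr_2)(x,y)&=\E^\Q\!\int_0^\infty\!\ee^{-\alpha_1s}k_2(X_s,y)\,\dd s .
\end{align*}
The \emph{interaction kernel} $k_1-k_2$ equals $wg$, where $w$ is positive and continuous and $g$ is bounded and continuous. Finally $|k_1|+|k_2|+w\le w_1(x)w_2(y)$, where $w_i$ is positive and continuous and has a finite $\alpha_i$-potential for $L_i$.

\medskip\noindent For smooth rewards of moderate growth, $k_1=F(\alpha-\mathcal A_2)r_1$ and $k_2=F(\alpha-\mathcal A_1)r_2$. Define a finite measure $\Pi$ and, for $c\in\R$, a functional on schedules by
$$\dd\Pi=\ee^{-\alpha_1s-\alpha_2t}w(X_s,Y_t)\,\dd s\,\dd t\,\dd\Q,\qquad J_c(e)=\int[g(X_s,Y_t)-c]\,e(s,t)\,\dd\Pi .$$

\begin{lem}\label{AREA}
Under (H), every policy satisfies $\mathcal J(T)=\mathcal J_2+J_0(e_T)/F(x,y)$, where $\mathcal J_2$ is the reward for always engaging arm 2.
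\end{lem}

\begin{proof}
Let $\zeta(s)=\inf\{t:e_T(s,t)=1\}$ be the age of arm 2 when arm 1 passes age $s$. It is a stopping time of $(\mathcal F_{s,t})_{t\ge0}$. Substitute $s=T_1(u)$ and apply the strong Markov property of $Y$. The contribution of arm 1 to $F(x,y)\mathcal J(T)$ becomes
$$\E^\Q\!\int_0^\infty\!\ee^{-\alpha_1s-\alpha_2\zeta(s)}(Fr_1)(X_s,Y_{\zeta(s)})\,\dd s
=\E^\Q\!\iint\ee^{-\alpha_1s-\alpha_2t}k_1(X_s,Y_t)\,e_T\,\dd s\,\dd t ,$$
where the first integrand is zero if $\zeta(s)=\infty$. Arm 2 contributes the same expression with $k_2$ and $\one\{T_2(s+t)>t\}$. This indicator equals $1-e_T$ off the trace of $T$, which has zero area. All integrals converge absolutely by (H), and we add them.
\end{proof}

\subsection{The stopping game}

For nonzero measures $\mu,\nu$ on $\R$ with $\mu(w_1),\nu(w_2)<\infty$, set
\begin{equation}\label{RHO}
\rho(\mu,\nu)=\frac{\iint wg\,\dd\mu\,\dd\nu}{\iint w\,\dd\mu\,\dd\nu}.
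\end{equation}
A stopping time $\tau>0$ of $X$ defines the measure $\mu_\tau(f)=\E^\Q\int_0^\tau\ee^{-\alpha_1s}f(X_s)\dd s$. A stopping time $\tau'>0$ of $Y$ defines $\nu_{\tau'}$ in the same way. In the \emph{stopping game}, arm 1 chooses $\tau$ to maximize $\rho(\mu_\tau,\nu_{\tau'})$ and arm 2 chooses $\tau'$ to minimize it.

Let $m_i(z)=\exp\int_0^z2d_i/\sigma_i^2$ be the speed density and let $H_x$ be the hitting time of $x$. For $-\infty\le a\le x\le b\le\infty$, the \emph{hat} $(a,x,b)$ of arm 1 is the measure
$$\one_{(a,b)}(z)\;\E^\Q_z\big[\ee^{-\alpha_1H_x};\,H_x\le H_a\wedge H_b\big]\,m_1(z)\,\dd z,$$
considered up to a positive factor. If $a=x=b$ it is the Dirac mass at $x$. For $a<x<b$, the symmetry of the Green function shows that the hat is $\mu_\tau$, where $X_0=x$ and $\tau$ is the exit time from $(a,b)$. We write $\mathcal H_1(x)$ for the set of hats at $x$, and single out
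$$\underline\mu_x=(-\infty,x,x),\qquad \overline\mu_x=(x,x,\infty)=\one_{(x,\infty)}\,\varphi_1m_1\,\dd z .$$
Here $\varphi_i$ and $\psi_i$ denote the decreasing and increasing fundamental solutions of $L_if=\alpha_if$. The objects $\mathcal H_2(y)$, $\underline\nu_y$ and $\overline\nu_y$ are defined likewise for arm 2.

Write $\mu\preceq\mu'$ if the likelihood ratio $\dd\mu'/\dd\mu\in[0,\infty]$ is nondecreasing. We shall use its standard consequence
\begin{equation}\label{MLR}
\frac{\mu(fh)}{\mu(f)}\le\frac{\mu'(fh)}{\mu'(f)}\qquad\text{for $f>0$ and $h$ nondecreasing,}
\end{equation}
valid whenever the integrals are finite.

\begin{lem}\label{HATS}
Assume (H). The following statements hold, as do their counterparts with the arms exchanged.
\begin{itemize}
\item[i)] On hats, $\rho$ is jointly continuous in the six parameters.
\item[ii)] If $a\le x\le b\le b'$ with $x<b$, then $(a,x,b)\preceq(x,b,b')$. Also $\underline\mu_x\preceq\mu\preceq\overline\mu_x$ for all $\mu\in\mathcal H_1(x)$.
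\item[iii)] For fixed $\mu$ and $Y_0=y$, $\inf_{\tau'}\rho(\mu,\nu_{\tau'})=\min_{\nu\in\mathcal H_2(y)}\rho(\mu,\nu)$.
\end{itemize}
\end{lem}

\begin{proof}
On $(x,b)$ the expectation defining the hat is the multiple of $\varphi_1-\psi_1\cdot(\varphi_1/\psi_1)(b)$ that equals $1$ at $x$, with $(\varphi_1/\psi_1)(\infty)=0$. It decreases, and so does its ratio to $\varphi_1$. The symmetric statements hold on $(a,x)$. This proves ii).

Normalize hats so that $w_1\mu$ is a probability measure. This measure is weakly continuous in $(a,x,b)$. At $a=b$ this holds because the support shrinks to a point. Elsewhere it follows from dominated convergence, since for bounded $x$ the expectation is at most $C\,\E^\Q_z\ee^{-\alpha_1H_0}$. The functions $w/(w_1w_2)$ and $wg/(w_1w_2)$ are bounded and continuous, which gives i).

For iii), hats of exit times are dense in $\mathcal H_2(y)$, so the infimum is at most the minimum. Conversely, suppose that $\rho(\mu,\nu_{\tau'})<c$, and put $f=\int w(g-c)\,\dd\mu$. This function of the second variable is continuous and bounded in absolute value by a multiple of $w_2$. The problem of minimizing $\nu_{\tau'}(f)$ has a negative value. By classical optimal stopping theory \cite{PeS}, it is solved by the exit time from an open interval containing $y$. The corresponding hat $\nu$ has $\rho(\mu,\nu)<c$.
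\end{proof}

\section{An index theorem for interacting arms}\label{SEC3}

Our structural condition says that ordered $2\times2$ games have a saddle point.

\medskip\noindent{\bf (S)} For hats $\mu_1\preceq\mu_2$ of arm 1 and $\nu_1\preceq\nu_2$ of arm 2, there is no $c\in\R$ for which the matrix $\rho(\mu_i,\nu_j)-c$ is strictly positive on one diagonal and strictly negative on the other.

\begin{thm}[Index theorem]\label{MAIN}
Assume (H) and (S).
\begin{itemize}
\item[i)] The stopping game has a value $\Delta(x,y)$. It is continuous, and
$$\Delta(x,y)=\max_{\mu\in\mathcal H_1(x)}\min_{\nu\in\mathcal H_2(y)}\rho(\mu,\nu)=\min_{\nu\in\mathcal H_2(y)}\max_{\mu\in\mathcal H_1(x)}\rho(\mu,\nu).$$
\item[ii)] There are functions $I_1,I_2:\R\to\R$ such that $\Delta(x,y)>0$ if and only if $I_1(x)>I_2(y)$.
\item[iii)] For every initial state, the two expressions
$$\Lambda(s,t)=\min_{s'\le s}\max_{t'\le t}\Delta(X_{s'},Y_{t'})=\max_{t'\le t}\min_{s'\le s}\Delta(X_{s'},Y_{t'})$$
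agree. There is a policy $T^*$ with $e_{T^*}=\one\{\Lambda>0\}$ for $t>0$. It is optimal, and
\begin{equation}\label{VALUE}
\mathcal J(T^*)=\mathcal J_2+\frac1{F(x,y)}\int\Lambda^+\,\dd\Pi .
\end{equation}
Every optimal policy $T$ satisfies $\one\{\Lambda>0\}\le e_T\le\one\{\Lambda\ge0\}$, $\Pi$-almost everywhere.
\item[iv)] The policy $T^*$ engages only arm 1 while the current state is in $\{\Delta>0\}$, and only arm 2 while it is in $\{\Delta<0\}$.
\end{itemize}
\end{thm}

Each index is a function of the state of its own arm, although it is computed from the joint model. On $\{\Delta=0\}$, the field $\Lambda$ prescribes how time is shared. For independent arms with separate rewards, Eq.\eqref{VALUE} reduces to the known expression of the value through running minima of the indices \cite{M,EK}. We prove the theorem by solving a problem on finite grids and then refining the grids.

\subsection{Priorities on finite grids}

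Fix $c\in\R$ and nonempty finite sets $G_1,G_2\subset\R$. For $X_0\in G_1$, let $S_0=0$ and let $S_{k+1}$ be the first time after $S_k$ at which $X$ hits $G_1\setminus\{X_{S_k}\}$. For $A\subset G_1$, an \emph{$A$-epoch} is a finite $S_k$ with $X_{S_k}\in A$. For $x\in G_1$, let $\mu_x^A=\mu_\tau$, where $X_0=x$ and $\tau\le\infty$ is the first strictly positive $A$-epoch. Define $S'_l$, $B$-epochs and $\nu_y^B$ likewise for arm 2.

Let $x\in A$. Summing over the returns to $x$ shows that $\mu_x^{A\setminus\{x\}}$ is a positive multiple of $\mu_x^A$. Both are therefore the hat $(a,x,b)$, where $a$ and $b$ are the neighbours of $x$ in $A\cup\{\pm\infty\}$. These hats increase with $x\in A$ in the order $\preceq$. For neighbours this is Lemma \ref{HATS} ii), and otherwise their supports do not overlap.

For nonempty $A\subset G_1$ and $B\subset G_2$, the matrix $\rho(\mu_x^A,\nu_y^B)$, indexed by $A\times B$, has
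\begin{equation}\label{ALT}
\text{a row with all entries $\ge c$,\quad or a column with all entries $\le c$.}
\end{equation}
To see this, choose $c'>c$ such that no entry lies in $(c,c']$. By (S), the sets $\{y:\rho(\mu_x^A,\nu_y^B)>c'\}$ are nested. Either the largest of them is $B$, or some column lies outside all of them.

Start from $(A,B)=(G_1,G_2)$. Delete the state that labels a row or column as in Eq.\eqref{ALT}, recompute the matrix, and repeat. Once one set is empty, delete the rest of the other in any order. Write $x\succ y$ if $x\in G_1$ is deleted before $y\in G_2$, and $y\succ x$ otherwise. For an initial state in $G_1\times G_2$, set $e^\succ(s,t)=1$ if
$$\text{some $y\in G_2\cap Y[0,t]$ satisfies $x\succ y$ for all $x\in G_1\cap X[0,s]$,}$$
and $e^\succ(s,t)=0$ otherwise. A \emph{grid schedule} is a schedule that is constant on each rectangle $[S_k,S_{k+1})\times[S'_l,S'_{l+1})$, with a value determined by the paths up to $(S_k,S_l')$.

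\begin{lem}\label{GRID}
Every grid schedule $e$ satisfies $J_c(e)\le J_c(e^\succ)$.
\end{lem}

\begin{proof}
We modify $e$ once for each deletion, without decreasing $J_c$. At stage $(A,B)$, let $K$ be the quadrant whose corner consists of the first $A$-epoch and the first $B$-epoch. It is empty if either epoch does not exist. We maintain two properties. Outside $K$, $e=e^\succ$. Inside $K$, $e$ is monotone and is constant on each rectangle cut out by the $A$-epochs and $B$-epochs, with a value determined at the lower left corner. Both properties hold initially.

Suppose that $x\in A$ is deleted. The $A$-epochs cut $K$ into vertical strips. On each strip that starts in state $x$, replace $e$ by its values on the last earlier strip that starts in $A\setminus\{x\}$. If there is no such strip, replace $e$ by $1$. By monotonicity this can only raise $e$, and the increase on each rectangle is determined at its corner. By the strong Markov property, a rectangle with corner $(S,S')$ and corner states $(x,y)$ contributes to the change in $J_c$ the expectation of this increase times
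$$\ee^{-\alpha_1S-\alpha_2S'}\iint w(g-c)\,\dd\mu_x^A\,\dd\nu_y^B\ \ge\ 0 .$$
So $J_c$ does not decrease, and the second property holds for $(A\setminus\{x\},B)$. On the part of $K$ that lies outside the new quadrant, $e$ now equals $1$. So does $e^\succ$, because there $X$ has visited only deleted grid states while $Y$ has visited $B$.

When $y\in B$ is deleted, we use horizontal strips and the default value $0$. This lowers $e$, on rectangles where the double integral is nonpositive. At the end $K$ is empty.
\end{proof}

\begin{lem}\label{BEATS}
If $x\succ y$, there is $\mu\in\mathcal H_1(x)$ such that $\rho(\mu,\nu)\ge c$ for every hat $\nu=(a,y,b)$ with $a<y<b$ and $a,b\in G_2\cup\{\pm\infty\}$. If $y\succ x$, the symmetric statement holds with $\rho\le c$.
\end{lem}

\begin{proof}
Let $(A,B)$ be the stage at which $x$ is deleted, so that $y\in B$. Put $\mu=\mu_x^A$ and $f=\int w(g-c)\,\dd\mu$. We claim that
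\begin{equation}\label{SIGNS}
\nu_{y'}^B(f)\ge0\quad\text{for }y'\in B,\qquad\quad \nu_{y'}^B(f)\le0\quad\text{for }y'\in G_2\setminus B .
\end{equation}
The first inequality is the rule for deleting $x$. For the second, let $y'$ be deleted at the earlier stage $(A',B')$. Cutting the path at its $A'$-epochs expresses $\mu$ as a nonnegative combination of the $\mu_{x'}^{A'}$ with $x'\in A'$. The rule for deleting $y'$ therefore gives $\nu_{y'}^{B'}(f)\le0$, and hence $\nu_{y'}^{B'\setminus\{y'\}}(f)\le0$. Now $\nu_{y'}^B$ is the sum of $\nu_{y'}^{B'\setminus\{y'\}}$ and a nonnegative combination of measures $\nu_{y''}^B$, where $y''\notin B$ is deleted after $y'$. Backward induction on the deletion order proves Eq.\eqref{SIGNS}.

Start $Y$ at $y$. Let $\tau'$ be the exit time from $(a,b)$, and let $\tau''$ be the first $B$-epoch with $\tau''\ge\tau'$. Cutting $[0,\tau'')$ at the $B$-epochs and using the first inequality gives $\nu_{\tau''}(f)\ge0$. The second inequality, applied at time $\tau'$ on the event $Y_{\tau'}\notin B$, gives $\nu_{\tau''}(f)-\nu_{\tau'}(f)\le0$. Thus $\nu_{\tau'}(f)\ge0$.
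\end{proof}

\subsection{Refining the grids}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Fix an initial state $(x_0,y_0)$. Let $G_1^n=x_0+(2^{-n}\mathbb Z\cap[-n,n])$, and define $G_2^n$ likewise. For each $c$ we obtain an order $\succ$ on the $n$-th pair of grids.

\emph{Part i).} Let $\Delta_-\le\Delta_+$ be the max-min and the min-max over hats. The hats at $x$ are parametrized by $(x-a,b-x)$ in the compact set $[0,\infty]^2$. By Lemma \ref{HATS} i), the extrema are attained and $\Delta_\pm$ are continuous.

Take grid points $x_n\to x$ and $y_n\to y$, and suppose that $x_n\succ y_n$ along a subsequence. The hats provided by Lemma \ref{BEATS} have a limit point $\mu\in\mathcal H_1(x)$. Every $\nu\in\mathcal H_2(y)$ is a limit of hats at $y_n$ of the kind allowed in that lemma, so $\rho(\mu,\nu)\ge c$. Together with the symmetric argument, this gives
\begin{equation}\label{LIMIT}
\begin{aligned}
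x_n\succ y_n\text{ infinitely often}&\ \Longrightarrow\ \Delta_-(x,y)\ge c,\\
y_n\succ x_n\text{ infinitely often}&\ \Longrightarrow\ \Delta_+(x,y)\le c .
\end{aligned}
\end{equation}
One of the two cases occurs for every $c$, so $\Delta_-=\Delta_+=\Delta$. By Lemma \ref{HATS} iii) and the density of exit times,
$$\Delta_-\le\sup_\tau\inf_{\tau'}\rho\le\inf_{\tau'}\sup_\tau\rho\le\Delta_+ .$$

\emph{Part ii).} The open sets $N(x)=\{y:\Delta(x,y)>0\}$ are nested. Otherwise there would be points $x,x',y,y'$ and $c>0$ with $\Delta(x,y),\Delta(x',y')>c>\Delta(x,y'),\Delta(x',y)$. By Eq.\eqref{LIMIT}, nearby points of a fine grid would satisfy $x_n\succ y_n\succ x_n'\succ y_n'\succ x_n$, which is impossible for a deletion order.

Enumerate the compact rational intervals as $K_1,K_2,\dots$ and put
$$I_1(x)=\sum_j2^{-j}\one\{K_j\subset N(x)\},\qquad I_2(y)=\sup\{I_1(x'):y\notin N(x')\},$$
with $\sup\emptyset=0$. If $y\notin N(x)$, then $I_1(x)\le I_2(y)$. If $y\in N(x)$, choose $j$ with $y\in K_j\subset N(x)$. Nesting then gives $I_1(x)\ge I_2(y)+2^{-j}$.

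\emph{Part iii).} Let $\Lambda_+\ge\Lambda_-$ be the min-max and the max-min in the statement, and write $e_n^\succ$ for the schedule on the $n$-th grids. Every point of $X[0,s]$ is a limit of grid points of $X[0,s]$, and similarly for $Y$. If $e_n^\succ(s,t)=1$ infinitely often, the states $y$ in its definition have a limit point in $Y[0,t]$, and Eq.\eqref{LIMIT} gives $\Lambda_-(s,t)\ge c$. If $e_n^\succ(s,t)=0$, the visited grid state that is deleted last belongs to arm 1. When this happens infinitely often, the same argument gives $\Lambda_+(s,t)\le c$. As $c$ is arbitrary, $\Lambda_+=\Lambda_-=\Lambda$. Moreover $e_n^\succ$ converges to $e_c=\one\{\Lambda>c\}$ off the set $\{\Lambda=c\}$.

Let $e$ be any schedule. Define a grid schedule $e_n$ by giving it the value $e(\lfloor S_k\rfloor_n,\lfloor S'_l\rfloor_n)$ on $[S_k,S_{k+1})\times[S'_l,S'_{l+1})$, where $\lfloor\cdot\rfloor_n$ rounds down to $2^{-n}\mathbb Z$. The paths are continuous and are constant on no interval, so the corner of the rectangle containing $(s,t)$ tends to $(s,t)$. A monotone field is continuous almost everywhere, and hence $e_n\to e$ $\Pi$-almost everywhere. Lemma \ref{GRID} and dominated convergence give
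\begin{equation}\label{OPT}
J_c(e)\le J_c(e_c)
\end{equation}
whenever $\Pi(\Lambda=c)=0$. This excludes only countably many $c$. Since $e_{c'}\uparrow e_c$ as $c'\downarrow c$, Eq.\eqref{OPT} holds for all $c$.

The field $\Lambda$ is continuous and adapted, nonincreasing in $s$ and nondecreasing in $t$. Put
$$\zeta(s)=\inf\{t:\Lambda(s,t)>0\},\qquad T_1^*(u)=\inf\{s:s+\zeta(s)\ge u\},\qquad T_2^*(u)=u-T_1^*(u).$$
Then $\zeta$ is nondecreasing and right-continuous, and both $T_i^*$ are nondecreasing. For $t>0$, the conditions $T_1^*(s+t)>s$, $\zeta(s)<t$ and $\Lambda(s,t)>0$ are equivalent. So $T^*$ is a policy, and it is optimal by Lemma \ref{AREA} and Eq.\eqref{OPT}.

By Eq.\eqref{OPT}, the function $c\mapsto J_c(e_c)$ is convex with subgradient $-\Pi(\Lambda>c)$. It vanishes for $c\ge\sup g$. Integrating over $c>0$ gives Eq.\eqref{VALUE}. If $e$ maximizes $J_0$ and $c>0$, then
$$J_0(e\vee e_c)+J_c(e\wedge e_c)=J_0(e)+J_c(e_c)+c\,\Pi(e_c>e).$$
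Optimality of $e$ and $e_c$ forces $\Pi(e_c>e)=0$. In the same way $\Pi(e>e_c)=0$ for $c<0$. Letting $c\to0$ completes the proof of iii).

\emph{Part iv).} Each point $(s,t)$ of the trace of $T^*$ satisfies $\zeta(s-)\le t\le\zeta(s)$, with $\zeta(0-)=0$. Let $(s,t)\le(s',t')$ be two such points.

Suppose that $\Delta(X,Y)>0$ on $[s,s']\times[t,t']$ and that $t'>t$. Since $\Lambda(s',t')\le0$, there is $p\le s'$ with $\Delta(X_p,Y_q)\le0$ for all $q\le t'$. Necessarily $p<s$. Then $t'\le\zeta(p)\le\zeta(s-)\le t$, a contradiction.

Suppose that $\Delta(X,Y)<0$ on $[s,s']\times[t,t'+\delta]$ for some $\delta>0$ and that $s'>s$. Since $\zeta(s)\le\zeta(s'-)\le t'$, there is $q\le t'+\delta$ with $\Delta(X_p,Y_q)>0$ for all $p\le s$. Necessarily $q<t$. Then $\zeta(s)\le q<t$, again a contradiction. By continuity of $\Delta$, these two facts prove iv).
\end{proof}

\subsection{Two classes of kernels}

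\begin{lem}\label{NEG}
Assume (H). Suppose that $w(x',y)/w(x,y)$ is nonincreasing in $y$ for $x<x'$, and that $g$ is nondecreasing in $x$ and nonincreasing in $y$. Then (S) holds and $\Delta(x,y)=\rho(\overline\mu_x,\overline\nu_y)$. This function is nondecreasing in $x$ and nonincreasing in $y$.
\end{lem}

\begin{proof}
Fix $\mu$. The measures $w(\cdot,y)\mu$ decrease with $y$ in the order $\preceq$. So the mean $\bar g(y)$ of $g(\cdot,y)$ under $w(\cdot,y)\mu$ is nonincreasing. With $f=\int w\,\dd\mu$ we have $\rho(\mu,\nu)=\nu(f\bar g)/\nu(f)$, which is nonincreasing in $\nu$ by Eq.\eqref{MLR}. Symmetrically, $\rho$ is nondecreasing in $\mu$. This gives (S). By Lemma \ref{HATS} ii), $(\overline\mu_x,\overline\nu_y)$ is a saddle point. These two hats increase with $x$ and $y$.
\end{proof}

In the next class $\rho$ need not be monotone in either argument. Nevertheless, in each $2\times2$ game, its sign is monotone in at least one of them.

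\begin{lem}\label{POS}
Assume (H), and suppose that
$$w=\sum_{\theta=\pm}f_1^\theta(x)f_2^\theta(y),\qquad wg=\sum_{\theta=\pm}f_1^\theta(x)f_2^\theta(y)\,[h_1^\theta(x)-h_2^\theta(y)],$$
where $f_i^\theta>0$, both ratios $f_i^+/f_i^-$ are nondecreasing, and the $h_i^\theta$ are bounded and nondecreasing. Then (S) holds. Moreover, with $M_i^\theta(\mu)=\mu(f_i^\theta h_i^\theta)/\mu(f_i^\theta)$,
\begin{equation}\label{ONESIDE}
\operatorname{sign}\Delta(x,y)=
\begin{cases}
\operatorname{sign}\min_{\nu\in\mathcal H_2(y)}\rho(\overline\mu_x,\nu)&\text{if }M_1^+(\overline\mu_x)\ge M_2^+(\overline\nu_y),\\[2pt]
\operatorname{sign}\max_{\mu\in\mathcal H_1(x)}\rho(\mu,\overline\nu_y)&\text{if }M_1^+(\overline\mu_x)\le M_2^+(\overline\nu_y).
\end{cases}
\end{equation}
\end{lem}

\begin{proof}
Put $\ell_i(\mu)=\mu(f_i^+)/\mu(f_i^-)$. By Eq.\eqref{MLR}, $\ell_i$ and $M_i^\theta$ are nondecreasing for $\preceq$. The number $\rho(\mu,\nu)-c$ has the sign of
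$$D(\mu,\nu)=\ell_1(\mu)\ell_2(\nu)\,\delta^+(\mu,\nu)+\delta^-(\mu,\nu),\qquad \delta^\theta=M_1^\theta(\mu)-M_2^\theta(\nu)-c .$$
Let $\mu\preceq\mu'$ and $\nu\preceq\nu'$.

If $\delta^+(\mu',\nu')\ge0$, then $\delta^+(\mu',\nu)\ge\max\{0,\delta^+(\mu,\nu)\}$. It follows that $D(\mu',\nu)\ge D(\mu,\nu)$. This includes the case $\nu=\nu'$, so the row $\mu'$ of $D$ dominates the row $\mu$.

If $\delta^+(\mu',\nu')\le0$, then $\delta^+(\mu,\nu')\le\min\{0,\delta^+(\mu,\nu)\}$. It follows that $D(\mu,\nu')\le D(\mu,\nu)$. This includes the case $\mu=\mu'$, so the column $\nu'$ lies below the column $\nu$.

Either conclusion excludes the sign pattern in (S). Taking $c=0$, $\mu'=\overline\mu_x$ and $\nu'=\overline\nu_y$ gives Eq.\eqref{ONESIDE}.
\end{proof}

\section{Optimal allocation under a joint change of measure}\label{SEC4}

\begin{thm}[Dependent arms]\label{DEP}
Let the generators Eq.\eqref{GEN} commute, and let $r_1=h_1(x)$ and $r_2=h_2(y)$ be bounded, continuous and nondecreasing. Then all conclusions of Theorem \ref{MAIN} hold, with $\Delta$ given by Eq.\eqref{GAME0}. The optimal reward is
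$$\E\int_0^\infty\ee^{-\alpha t}h_2(Y_t)\,\dd t+\alpha\,\E\int_0^\infty\!\!\int_0^\infty\ee^{-\alpha(s+t)}\Lambda^+(s,t)\,\dd s\,\dd t .$$
If the arms are independent or negatively dependent, then
\begin{equation}\label{CLOSED}
\Delta(x,y)=\frac{\int_x^\infty\!\int_y^\infty[h_1(p)-h_2(q)]\,F(p,q)\,(\varphi_1m_1)(p)\,(\varphi_2m_2)(q)\,\dd q\,\dd p}
{\int_x^\infty\!\int_y^\infty F(p,q)\,(\varphi_1m_1)(p)\,(\varphi_2m_2)(q)\,\dd q\,\dd p}.
\end{equation}
If they are positively dependent, the sign of $\Delta$ is given by Eq.\eqref{ONESIDE} with $h_i^\theta=h_i$.
\end{thm}

\begin{proof}
By the martingale property of $Z$, the identities in (H) hold with $k_i=\alpha Fr_i$. Take $w=\alpha F$, $g=h_1(x)-h_2(y)$ and $w_i=C(f_i^++f_i^-)$. The potentials of the $w_i$ are finite, because $L_iw_i=\Gamma_iw_i$, $w_i>0$ and $\alpha_i>\Gamma_i$. With these choices $\rho(\mu_\tau,\nu_{\tau'})$ is the ratio in Eq.\eqref{GAME0}. If $\partial_{xy}\ln F\le0$, Lemma \ref{NEG} applies. Otherwise Lemma \ref{DOOB} shows that Lemma \ref{POS} applies.
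\end{proof}

\begin{rmk}
For a product $F$, Eq.\eqref{CLOSED} splits into $\alpha$ times the difference of two indices of the form given in \cite[Theorem 3.1]{HR}. No bound on the derivative of the drifts is needed here, so the restriction $2\Gamma<\alpha$ of that paper disappears. In Eq.\eqref{ONESIDE}, $M_1^+(\overline\mu_x)$ and $M_2^+(\overline\nu_y)$ are the Gittins indices of the Doob transforms by $f_1^+$ and $f_2^+$. Comparing them reduces the game to an optimization over the two endpoints of one interval.
\end{rmk}

By Lemma \ref{NEG}, a rise in the state of an arm never counts against it when the arms are independent or negatively dependent. This fails under every positive dependence.

\begin{cor}\label{WINNER}
If the arms are positively dependent, then for each $y$ there are bounded, continuous, strictly increasing $h_1,h_2$ and points $x_1<x_2<x_3$ such that
$$\Delta(x_1,y)>0,\qquad\Delta(x_2,y)<0,\qquad\Delta(x_3,y)>0.$$
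\end{cor}

\begin{proof}
Take $h_2$ strictly increasing and, at first, $h_1\equiv\lambda$. Then
$$\rho(\mu,\nu)=\lambda-\pi M_2^+(\nu)-(1-\pi)M_2^-(\nu),\qquad \frac{\pi}{1-\pi}=\ell_1(\mu)\ell_2(\nu).$$
We have $M_2^+(\nu)\ge M_2^-(\nu)$, strictly unless $\nu$ is a Dirac mass. So $\rho$ is nonincreasing in both arguments, and $\Delta(x,y)=\rho(\underline\mu_x,\overline\nu_y)$. This is strictly decreasing in $x$, because $\ell_1(\underline\mu_x)$ is strictly increasing. Fix $x_1<x_2$ and choose $\lambda$ so that $\Delta(x_1,y)>0>\Delta(x_2,y)$.

Now add $\chi(\cdot-n)$ to $h_1$, where $\chi$ is bounded, continuous and nondecreasing, vanishes on $(-\infty,0]$, and satisfies $\lambda+\chi(1)>\sup h_2$. By Dini's theorem, the change in $\rho$ tends to zero uniformly on $\mathcal H_1(x_j)\times\mathcal H_2(y)$, $j=1,2$, as $n\to\infty$. For large $n$ the two signs persist, while $\Delta(n+1,y)>0$. Finally, add a uniformly small strictly increasing function to $h_1$.
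\end{proof}

We now add a third, \emph{safe} arm, which pays a constant $\lambda$ and leaves $(x,y)$ frozen. Engaging it forever is called retiring. A priority rule determines the sets $P_1,P_2\subset\R$ of states that rank below the safe arm. From $(x,y)$ with $y\in P_2$, it engages arm 1 until $X$ enters $P_1$ and then retires. The symmetric statement holds for $x\in P_1$. It never retires if $P_1\times P_2$ is empty.

\begin{prop}\label{THREE}
Let $h_1,h_2$ be bounded, continuous and strictly increasing, with $\inf h_i<\lambda<\sup h_i$ for $i=1,2$. Unless arms 1 and 2 are independent, no priority rule is optimal from every initial state of the three-armed problem.
\end{prop}

\begin{proof}
Suppose that the arms are dependent and that such a rule exists. By the growth bounds on the drifts, $\max_{s\le u}X_s$ and $\max_{t\le u}Y_t$ tend to $-\infty$ in probability as $x,y\to-\infty$, for each $u$. From a low enough state, every policy that never retires thus earns less than $\lambda/\alpha$. Hence $P_1$ and $P_2$ are nonempty. Retiring is optimal on $P_1\times P_2$, so $h_i\le\lambda$ on $P_i$. In particular $p=\sup P_1$ is finite.

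Let $y\in P_2$ and $x>p$. The rule retires at $H_p$. Put $k=(h_1-\lambda)F(\cdot,y)$, and let
$$U(z)=C\Big[\varphi_1(z)\int_{-\infty}^zk\psi_1m_1+\psi_1(z)\int_z^\infty k\varphi_1m_1\Big]$$
be its $\alpha_1$-potential. The reward of the rule is
$$\frac\lambda\alpha+\frac{U(x)-\varphi_1(x)\,(U/\varphi_1)(p)}{F(x,y)} .$$
No other threshold does better, so $(U/\varphi_1)'(p)=0$. This reads
$$\int_p^\infty(h_1-\lambda)\,F(\cdot,y)\,\varphi_1m_1=0 .$$
If $P_2$ contained two points, the two sections of $F$ would span $f_1^+$ and $f_1^-$. We would get $M_1^+(\overline\mu_p)=M_1^-(\overline\mu_p)=\lambda$, which is impossible because $h_1$ and $f_1^+/f_1^-$ are strictly increasing. So $P_2$ is a single point $q$, and by symmetry $P_1=\{p\}$. From $(x,q)$ with $x<p$, the rule then collects $h_1<\lambda$ until $H_p$. This is worse than retiring at once.
\end{proof}

\section{Risk, volatility and wealth}\label{SEC5}

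We first compare the arms of Eq.\eqref{COMMON} at equal states and with a common reward $h$, as is done in \cite{HR}. Recall that $\sinh\eta_i=\sqrt{\Gamma_i/\alpha}$.

\begin{cor}\label{PHASE}
Assume $A_1+\varepsilon A_2\neq0$. Then $\Delta(x,x)\le0$ for all $x$ and all bounded, continuous, nondecreasing $h$ if and only if
$$\ln(\sigma_2/\sigma_1)\ge|\eta_2-\varepsilon\eta_1| .$$
Likewise, $\Delta(x,x)\ge0$ for all such $x$ and $h$ if and only if $\ln(\sigma_1/\sigma_2)\ge|\eta_2-\varepsilon\eta_1|$.
\end{cor}

\begin{proof}
Take $d_i=0$ and $F=\cosh(A_1x+\varepsilon A_2y)$, with $f_1^\theta=\ee^{\theta A_1x}$ and $f_2^\theta=\frac12\ee^{\theta\varepsilon A_2y}$. Then $\varphi_i(z)=\ee^{-B_iz}$, where $B_i=\sqrt{2\alpha_i}/\sigma_i$ and $B_i\mp A_i=\sqrt{2\alpha}\,\ee^{\mp\eta_i}/\sigma_i$. Hence the difference $\delta^\theta=M_1^\theta(\overline\mu_x)-M_2^\theta(\overline\nu_x)$ equals
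$$\delta^\theta=\int_0^\infty\Big[h\Big(x+\frac{\sigma_1\ee^{\theta\eta_1}z}{\sqrt{2\alpha}}\Big)-h\Big(x+\frac{\sigma_2\ee^{\theta\varepsilon\eta_2}z}{\sqrt{2\alpha}}\Big)\Big]\ee^{-z}\,\dd z .$$
We have $\rho(\mu,\nu)=\sum_\theta\pi_\theta(\mu,\nu)[M_1^\theta(\mu)-M_2^\theta(\nu)]$, with probabilities $\pi_\theta$ proportional to $\mu(f_1^\theta)\nu(f_2^\theta)$. The hats $\overline\mu_x$ and $\overline\nu_x$ maximize $M_1^\theta$ and $M_2^\theta$, so
$$\min_\nu\sum_\theta\pi_\theta(\overline\mu_x,\nu)\,\delta^\theta\ \le\ \Delta(x,x)\ \le\ \max_\mu\sum_\theta\pi_\theta(\mu,\overline\nu_x)\,\delta^\theta .$$
The stated inequality says that $\sigma_1\ee^{\theta\eta_1}\le\sigma_2\ee^{\theta\varepsilon\eta_2}$ for both values of $\theta$. It gives $\delta^\pm\le0$, and so $\Delta(x,x)\le0$.

Suppose that it fails for some $\theta$. Take $h=h_0(\cdot-x)$ with $h_0$ strictly increasing. Then $\delta^\pm$ do not depend on $x$, and $\delta^\theta>0$. By Lemma \ref{HATS} ii), the odds $\pi_+/\pi_-$ are within a factor $\ee^{2(\eta_1+\eta_2)}$ of $\ee^{2(A_1+\varepsilon A_2)x}$. So $\pi_\theta\to1$ uniformly as $x$ tends to one of $\pm\infty$, and eventually $\Delta(x,x)>0$. The second statement is symmetric.
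\end{proof}

For $\Gamma_1=0$, the mixed phase is $\ee^{-\eta_2}<\sigma_2/\sigma_1<\ee^{\eta_2}$. This is the region found in \cite[Theorem 4.1]{HR}. When both arms are risky, parallel exposures subtract and opposite exposures add. For $\varepsilon=1$ and $\Gamma_1=\Gamma_2$ the mixed phase vanishes, and volatility alone decides, however large the risk.

We turn to wealth. Let $b_1=0$ and $b_2=\sigma_2^2A\tanh(Ay)$, and set
$$A=\frac{\sqrt{2\Gamma}}{\sigma_2}>0,\qquad B=\frac{\sqrt{2(\alpha+\Gamma)}}{\sigma_2},\qquad B_0=\frac{\sqrt{2\alpha}}{\sigma_1}.$$
Whichever arm is engaged, the gambler receives $r_1=r_2=v(x+y)$, where $v\in C^2(\R)$ and $v'>0$. To keep all rewards integrable, we assume that the absolute risk aversion $R=-v''/v'$ satisfies
\begin{equation}\label{RBOUND}
\sup|R|<\min\{B_0,\,B-A\}.
\end{equation}
Define
\begin{equation}\label{WG}
w=v'(x+y)\cosh(Ay),\qquad g=\frac{\sigma_2^2-\sigma_1^2}{2}\,R(x+y)-\sigma_2^2A\tanh(Ay).
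\end{equation}

\begin{thm}[The wealth effect]\label{WEALTH}
Assume Eq.\eqref{RBOUND}.
\begin{itemize}
\item[i)] If $R$ is strictly decreasing and $\sigma_2\ge\sigma_1$, the conclusions of Theorem \ref{MAIN} hold with
$$\Delta(x,y)=\frac{\int_0^\infty\!\int_0^\infty(wg)(x-p,y+q)\,\ee^{-B_0p-Bq}\,\dd p\,\dd q}{\int_0^\infty\!\int_0^\infty w(x-p,y+q)\,\ee^{-B_0p-Bq}\,\dd p\,\dd q}.$$
This function is strictly decreasing in $x$. Let $z(y)=y+\inf\{x:\Delta(x,y)<0\}\in[-\infty,\infty]$. The optimal policy $T^*$ engages the Brownian arm when $x+y<z(y)$ and the DMPS when $x+y>z(y)$.
\item[ii)] If $v'(z)=c_+\ee^{-\gamma_+z}+c_-\ee^{-\gamma_-z}$ with $c_\pm>0$ and $\gamma_+<\gamma_-$, the conclusions of Theorem \ref{MAIN} hold with no condition on the order of $\sigma_1$ and $\sigma_2$.
\end{itemize}
\end{thm}

\begin{proof}
Take $d_i=0$, $\Gamma_1=0$, $\Gamma_2=\Gamma$ and $F=\cosh(Ay)$. Choose $\gamma$ strictly between the two sides of Eq.\eqref{RBOUND}. Then $v$, $v'$ and $v''$ are $O(\ee^{\gamma|z|})$. By Dynkin's formula, (H) holds with $k_1=F(\alpha-\mathcal A_2)v$, $k_2=F(\alpha-\mathcal A_1)v$, $w_1=C\ee^{\gamma|x|}$ and $w_2=\ee^{(\gamma+A)|y|}$. The kernel $F(\mathcal A_1-\mathcal A_2)v$ is the product $wg$ of Eq.\eqref{WG}.

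In case i), $\ln v'$ is strictly convex, and $g$ is nonincreasing in $x$ and strictly decreasing in $y$. So Lemma \ref{NEG} applies after the reflection $x\mapsto-x$. It gives $\Delta=\rho(\underline\mu_x,\overline\nu_y)$, which is the stated formula. For $x'<x''$, the ratio $w(x'',\cdot)/w(x',\cdot)$ is strictly increasing. Hence the mean of $g(x',\cdot)$ under $w(x',\cdot)\overline\nu_y$ is strictly decreasing in $x'$. Now $\Delta(x,y)$ is the average of this mean over $x'\le x$, with a positive weight that does not depend on $x$. It is therefore strictly decreasing in $x$.

In case ii), apply Lemma \ref{POS} with
\begin{gather*}
f_1^\theta=\ee^{-\gamma_\theta x},\qquad f_2^\theta=c_\theta\ee^{-\gamma_\theta y}\cosh(Ay),\\
h_1^\theta=\tfrac12(\sigma_2^2-\sigma_1^2)\gamma_\theta,\qquad h_2^\theta=\sigma_2^2A\tanh(Ay).\qedhere
\end{gather*}
\end{proof}

Part i) gives a precise form to the intuition that motivates \cite{HR}. A gain on the Brownian arm says nothing about the DMPS, yet it always moves the comparison in favour of the DMPS. Part ii) covers utilities that are sums of two exponentials or are linear plus exponential, two of Bell's one-switch families \cite{Bell}.

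We end with the limits of these results. Condition (S) is sufficient, and we do not claim that it is necessary. We have not treated non-monotone rewards for dependent arms, or general decreasing risk aversion when $\sigma_2<\sigma_1$. Hidden drifts with more than two values lead to densities that depend on the ages of the arms in a way that Eq.\eqref{FEQ} does not cover. The states of an arm are then no longer ordered along a line, and our verification of (S) does not apply.

\begin{thebibliography}{99}

\bibitem{AHR} J.-L. Arcand, M.-O. Hongler and D. Rinaldo. Increasing risk: dynamic mean-preserving spreads. \emph{J. Math. Econom.} 86 (2020). arXiv:1412.1384.

\bibitem{Bell} D. E. Bell. One-switch utility functions and a measure of risk. \emph{Management Sci.} 34 (1988), 1416--1424.

\bibitem{B} D. A. Berry. A Bernoulli two-armed bandit. \emph{Ann. Math. Statist.} 43 (1972), 871--897.

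\bibitem{CEZ} Z. Chen, L. G. Epstein and G. Zhang. Approximate optimality and the risk/reward tradeoff in a class of bandit problems. arXiv:2210.08077.

\bibitem{EW} J. Eeckhout and X. Weng. Common value experimentation. \emph{J. Econom. Theory} 160 (2015), 317--339.

\bibitem{EK} N. El Karoui and I. Karatzas. Dynamic allocation problems in continuous time. \emph{Ann. Appl. Probab.} 4 (1994), 255--286.

\bibitem{F} D. Feldman. Contributions to the ``two-armed bandit'' problem. \emph{Ann. Math. Statist.} 33 (1962), 847--856.

\bibitem{GJ} J. C. Gittins and D. M. Jones. A dynamic allocation index for the sequential design of experiments. In \emph{Progress in Statistics}, North-Holland, 1974, 241--266.

\bibitem{HR} M.-O. Hongler and R. Rivier. An exact bandit model for the risk-volatility tradeoff. arXiv:2311.13461.

\bibitem{K} I. Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. \emph{Ann. Probab.} 12 (1984), 173--192.

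\bibitem{Kee} R. Keener. Further contributions to the ``two-armed bandit'' problem. \emph{Ann. Statist.} 13 (1985), 418--422.

\bibitem{Ke} T. A. Kelley. A note on the Bernoulli two-armed bandit problem. \emph{Ann. Statist.} 2 (1974), 1056--1062.

\bibitem{KR} N. Klein and S. Rady. Negatively correlated bandits. \emph{Rev. Econom. Stud.} 78 (2011), 693--732.

\bibitem{M} A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. \emph{Ann. Probab.} 15 (1987), 1527--1556.

\bibitem{MSV} A. Mandelbaum, L. A. Shepp and R. J. Vanderbei. Optimal switching between a pair of Brownian motions. \emph{Ann. Probab.} 18 (1990), 1010--1033.

\bibitem{N} P. Nash. A generalized bandit problem. \emph{J. Roy. Statist. Soc. Ser. B} 42 (1980), 165--169.

\bibitem{NPYZ} K. Noba, J. L. P\'erez, K. Yamazaki and Q. Zhang. Continuous-time multi-armed bandits under random intervention times. arXiv:2603.03661.

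\bibitem{PeS} G. Peskir and A. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.

\bibitem{PS} E. L. Presman and I. M. Sonin. \emph{Sequential Control with Incomplete Information}. Academic Press, 1990.

\bibitem{S} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964, 1--28.

\bibitem{SLSS} R. Singh, F. Liu, Y. Sun and N. Shroff. Multi-armed bandits with dependent arms. arXiv:2010.09478.

\bibitem{SRL} V. Srivastava, P. Reverdy and N. E. Leonard. Correlated multiarmed bandit problem: Bayesian algorithms and regret analysis. arXiv:1507.01160.

\bibitem{T} J. N. Tsitsiklis. A short proof of the Gittins index theorem. \emph{Ann. Appl. Probab.} 4 (1994), 194--199.

\bibitem{VWB} P. Varaiya, J. Walrand and C. Buyukkoc. Extensions of the multiarmed bandit problem: the discounted case. \emph{IEEE Trans. Automat. Control} 30 (1985), 426--439.

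\end{thebibliography}
\end{document}
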